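# Quadratic Minimization over Bivalent Constraints: The Size of a Semidefinite Global Optimality Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large a matrix is needed to express global optimality of a quadratic problem in $n$ bivalent variables as positive semidefiniteness. We first give a necessary and sufficient condition with one matrix of order $O(n^22^{n/2})$. It applies when the objective is affine or the square of an affine function, under arbitrary quadratic equality constraints. After a reformulation, order $2^{n/2+o(n)}$ suffices for every quadratic objective with integer coefficients of magnitude $2^{o(n)}$. We then show that the exponent $1/2$ is optimal for squared affine objectives. A matrix inequality that is affine in the data and the unknowns, is sufficient for all unconstrained instances, and is necessary for these objectives has order at least $2^{n/2-O(n^{2/3})}$. The same lower bound holds for the semidefinite extension complexity of the cut polytope.

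**Key words:** Quadratic optimization, Bivalent constraints, Global optimality conditions, Semidefinite extension complexity.

**AMS subject classification:** 90C20, 90C22, 90C46, 68Q17

## 1 Introduction

We consider the problem (QP) of minimizing a quadratic function over $\{-1,1\}^n$ subject to quadratic equations. Our question is when global optimality of a feasible point can be written as a linear matrix inequality, and how large the matrix must be.

Beck and Teboulle [1] and Pinar [2] gave sufficient conditions with matrices of order $n$. Li [3, Theorem 3.1] gave a necessary and sufficient condition: an explicit matrix must be positive semidefinite over a set of up to $2^n$ directions. For unconstrained problems with a Z-matrix and a nonpositive linear term, this reduces to ordinary positive semidefiniteness [3, Theorem 4.1].

Without sign assumptions, the standard matrix conditions come from Lasserre's hierarchy [4]. Fawzi, Saunderson and Parrilo [5] proved that squares of degree $\lceil n/2\rceil$ suffice for quadratic forms; see also [6]. The resulting matrices have order $\Theta(2^n)$. By work of Grigoriev [7] and Laurent [8], this degree is needed even for the square of a linear function.

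Much less is known about arbitrary matrix inequalities. Linear descriptions of the cut polytope have exponential size [9, 10]. For semidefinite descriptions, Lee, Raghavendra and Steurer [11] proved the lower bound $2^{\Omega(n^{2/13})}$. Recently, Kothari and Lin [12] obtained $\exp(\Omega(n/\log^2n))$ for semidefinite relaxations that approximate certain constraint satisfaction problems. We know of no earlier semidefinite lower bound $2^{\Omega(n)}$ for the cut polytope.

We make three contributions.

1. For affine and squared affine objectives, with any quadratic equality constraints, we replace Li's condition by one matrix inequality of order $O(n^22^{n/2})$. General integer-valued objectives are covered by adding variables that encode the objective value.
2. For squared affine objectives, we prove the matching lower bound $2^{n/2-O(n^{2/3})}$. It holds for every condition that is affine in the data and the unknowns and is sufficient for all unconstrained instances.
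3. We deduce the same lower bound for every semidefinite lift of the cut polytope.

These results concern matrix order and do not give a faster algorithm. For arbitrary real quadratic objectives, the optimal exponent remains between $1/2$ and $1$.

Several ingredients are borrowed. Splitting the variables into halves goes back to Horowitz and Sahni [13], and the splitting of characters in Lemma 3.2 follows the factorization of the inner product matrix by Lee, Wei and de Wolf [14]. The passage from lifts to factorizations is from [9, 15]. Our hard instances are gap inequalities [16], weighted versions of the knapsack functions in [7, 11]. The averaging in Lemma 4.1 is a second-moment argument in the style of the leftover hash lemma [17]. Adding information over blocks of coordinates is the direct-sum method of communication complexity [18].

Section 2 fixes notation. Section 3 gives the new optimality condition. Section 4 proves a lower bound for positive semidefinite factorizations, and Section 5 applies it. Section 6 concludes.

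## 2 Preliminaries

We write $S^D$ for the real symmetric matrices of order $D$ and $S^D_+$ for the positive semidefinite ones, and we put $U\cdot V=\operatorname{tr}(UV)$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Logarithms are to base 2, and all constants in $O(\cdot)$ are absolute. The problem is

$$
\begin{aligned}
(QP)\qquad \min\quad& f(x)=x^TAx+2a^Tx+\alpha\\
\text{s.t.}\quad& g_i(x)=x^TB_ix+2b_i^Tx+\beta_i=0,\quad i=1,\dots,m,\\
&x\in\{-1,1\}^n.
\end{aligned}
$$

Its feasible set is $F$, and $(QP_b)$ denotes the case $m=0$. For $\bar x\in F$, put

$$\bar X=\operatorname{diag}\bar x,\qquad M(\bar x)=A-\operatorname{diag}(\bar XA\bar x+\bar Xa),\qquad Z(\bar x)=F-\bar x.$$

By [3, Theorem 3.1], $\bar x$ is a global minimizer if and only if $v^TM(\bar x)v\ge0$ for all $v\in Z(\bar x)$.

**Definition 2.1.** Fix $\bar x\in\{-1,1\}^n$. A *semidefinite condition of order $D$* consists of an affine space $E$ of triples $(A,a,w)$ and an affine map $L:E\to S^D$. Here $w$ is a vector of unknowns of any finite length. An instance of $(QP_b)$ *passes* if $(A,a,w)\in E$ and $L(A,a,w)\succeq0$ for some $w$. The condition is *sufficient* if $\bar x$ is a global minimizer of every instance that passes.

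For example, $M(\bar x)\succeq0$ is a sufficient condition of order $n$. Li's characterization for $(QP_b)$ is a diagonal condition of order $2^n$.

The following lemma is standard; compare [9, 15].

**Lemma 2.1.** *Let $L:E\to S^D$ be an affine map, and suppose $C=\{e:L(e)\succeq0\}$ is nonempty. If $\varphi$ is affine and nonnegative on $C$, then there is $V\in S^{D+1}_+$ with $\varphi(e)=(L(e)\oplus1)\cdot V$ for all $e\in C$.*

*Proof.* Take $e_0$ in the relative interior of $C$. The range of $L(e_0)$ contains the range of $L(e)$ for every $e$ in the affine hull of $C$. Restricted to this hull and this range, the constraint is strictly feasible. Semidefinite duality gives $V_0\succeq0$ with $\varphi=L\cdot V_0+\inf_C\varphi$ on $C$. Take $V=V_0\oplus\inf_C\varphi$. □

A *pinching* is a map that erases the off-diagonal blocks of a matrix, relative to a fixed orthogonal decomposition. It preserves trace and positive semidefiniteness, and it is an orthogonal projection for the trace inner product. We use the Powers–Størmer inequality [19]:

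$$\|\sigma^{1/2}-\tau^{1/2}\|_F^2\le\|\sigma-\tau\|_1\qquad(\sigma,\tau\succeq0).\tag{1}$$

Let $\mathsf S(\sigma)=-\operatorname{tr}(\sigma\log\sigma)$. For a finite family $(\sigma_x)$ of positive semidefinite matrices with total trace 1, the *conditional entropy* is

$$H((\sigma_x))=\sum_x\mathsf S(\sigma_x)-\mathsf S\Big(\sum_x\sigma_x\Big).$$

It has the following standard properties.

* **(E1)** If $\operatorname{tr}\sigma_x\le p$ for all $x$ and $\sum_x\sigma_x$ has rank at most $D$, then $H\ge\log(1/p)-\log D$.
* **(E2)** If $x=(x^1,\dots,x^k)$ and $\sigma^i_y=\sum_{x:\,x^i=y}\sigma_x$, then $H((\sigma_x))\le\sum_{i=1}^kH((\sigma^i_y)_y)$.
* **(E3)** Applying the same pinching to every $\sigma_x$ does not decrease $H$.
* **(E4)** $H((\sigma_x))\le\log\|\sum_x\sigma_x^{1/2}\|_F^2$.

Property (E1) follows directly from the eigenvalues. Properties (E2) and (E3) are subadditivity and monotonicity of conditional entropy, both consequences of strong subadditivity [20]; see [21, Chapter 5].

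For (E4), let $\sigma=\sum_x\sigma_x$. Let $(\lambda_{xi},e_{xi})$ and $(\nu_j,e'_j)$ be orthonormal eigenpairs of $\sigma_x$ and $\sigma$ with positive eigenvalues. Then $H$ is the mean of $\log(\nu_j/\lambda_{xi})$ under the probability weights $\lambda_{xi}(e_{xi}^Te'_j)^2$. Jensen's inequality gives $H\le2\log\sum_x\sigma_x^{1/2}\cdot\sigma^{1/2}$, and the Cauchy–Schwarz inequality gives (E4).

## 3 Global Optimality Characterization

Write $x=(y,z)$, where $y$ consists of the first $\lfloor n/2\rfloor$ variables. Let $\phi_n(x)$ be the vector of all square-free monomials that contain at most two variables of $y$ or at most two variables of $z$. Its length satisfies

$$d_n\le(k^2+k+2)2^k,\qquad k=\lceil n/2\rceil.$$

Let $\Sigma_n$ be the cone of functions $\phi_n^TQ\phi_n$ on $\{-1,1\}^n$ with $Q\in S_+^{d_n}$. These are the sums of squares from the span of the entries of $\phi_n$. That span contains the product of any quadratic polynomial with any function of $y$ alone or of $z$ alone.

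**Lemma 3.1.** *Let $s(x)=u(y)-v(z)$ for real functions $u$ and $v$. Then $|s|\in\Sigma_n$. If $s$ is affine, some member of $\Sigma_n$ equals $s(s-1)$ at every point where $s\notin(0,1)$.*

*Proof.* We have $|s|=\int(\mathbf 1_{\tau<u}-\mathbf 1_{\tau<v})^2\,d\tau$. Since $u$ and $v$ take finitely many values, this integral is a finite nonnegative combination of admissible squares.

If $s$ is affine, put

$$p_\tau=(s-1)\mathbf 1_{\tau<u}-s\,\mathbf 1_{\tau<u-1}+\mathbf 1_{\tau<v}.$$

This function lies in the required span and vanishes for large $|\tau|$. Hence $\int p_\tau^2\,d\tau\in\Sigma_n$.

At a point with $s\ge1$, the value of $p_\tau$ is $-1$ for $\tau\in[v,u-1)$, is $s-1$ for $\tau\in[u-1,u)$, and is zero otherwise. The integral is $(s-1)+(s-1)^2=s(s-1)$.

At a point with $s\le0$, the value is $s$ on $[u-1,u)$, is $1$ on $[u,v)$, and is zero otherwise. The integral is again $s^2-s$. □

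**Lemma 3.2.** *If $h:\{-1,1\}^n\to\mathbb R$ vanishes on $F$, then $h+\mu\sum_ig_i^2\in\Sigma_n$ for some $\mu\ge0$.*

*Proof.* The function $\sum_ig_i^2$ is positive outside $F$, so $h=h_0\sum_ig_i^2$ for some function $h_0$. Expand $h_0=\sum_{I,J}c_{IJ}y^Iz^J$ in square-free monomials, and take $\mu=\sum|c_{IJ}|$. Then

$$h+\mu\sum_ig_i^2=\frac12\sum_{i,I,J}|c_{IJ}|\,\Big(g_i\,\big(y^I+\operatorname{sign}(c_{IJ})z^J\big)\Big)^2\in\Sigma_n.\qquad\square$$

**Theorem 3.1.** *For (QP), let $\bar x$ be feasible. Suppose that $f$ is the square of an affine function, or that $f$ contains no product of a variable of $y$ with a variable of $z$. Then the following are equivalent:*

(i) *$\bar x$ is a global minimizer;*

(ii) *$M(\bar x)$ is positive semidefinite over $Z(\bar x)$;*

(iii) *there are $\mu\ge0$ and $Q\in S^{d_n}_+$ such that, on $\{-1,1\}^n$,*

$$f(x)-f(\bar x)+\mu\sum_{i=1}^mg_i(x)^2=\phi_n(x)^TQ\,\phi_n(x).\tag{2}$$

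*Moreover, (iii) implies (i) for every quadratic $f$.*

*Proof.* The equivalence of (i) and (ii) is Li's theorem.

[(iii) ⇒ (i)] Evaluate (2) at a feasible point.

[(i) ⇒ (iii)] By Lemma 3.2, it suffices to find a member of $\Sigma_n$ that agrees with $f-f(\bar x)$ on $F$. If $f$ has no mixed products, Lemma 3.1 shows that $|f-f(\bar x)|$ is such a member.

Now let $f=(c^Tx+c_0)^2$, and put $\rho=|c^T\bar x+c_0|$. If $\rho=0$, take $f$ itself. Otherwise put $s=(c^Tx+c_0+\rho)/(2\rho)$, so that

$$f-f(\bar x)=4\rho^2s(s-1).$$

By (i), we have $s\notin(0,1)$ on $F$, and Lemma 3.1 applies. □

**Corollary 3.1.** *For (QP), let $\bar x$ be feasible. Suppose that $f$ takes values in $\{K,K+1,\dots,K+2^r-1\}$ on $\{-1,1\}^n$. For $\xi\in\{-1,1\}^r$, put $\nu(\xi)=K+\sum_{j=1}^r2^{j-2}(1+\xi_j)$. Then $\bar x$ is a global minimizer if and only if, for some $\mu\ge0$,*

$$\nu(\xi)-f(\bar x)+\mu\Big((f(x)-\nu(\xi))^2+\sum_ig_i(x)^2\Big)\in\Sigma_{n+r}.$$

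*If the coefficients of $f$ are integers of magnitude $2^{o(n)}$, the order can be taken to be $2^{n/2+o(n)}$.*

*Proof.* Problem (QP) is equivalent to minimizing the affine function $\nu(\xi)$ subject to $f(x)-\nu(\xi)=0$ and the original constraints. Apply Theorem 3.1. Under the last hypothesis we can take $r=o(n)$. □

For $m=0$, equation (2) is a semidefinite condition in the sense of Definition 2.1. The condition in Corollary 3.1 is linear in its unknowns but quadratic in the objective data, so it falls outside that definition.

**Example 3.1.** Let $n\ge3$ be odd, let $f=(\sum_jx_j)^2$, and take a global minimizer $\bar x$ with $\sum_j\bar x_j=1$. Two indices with $\bar x_j=1$ give the principal submatrix $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ of $M(\bar x)$, so the test $M(\bar x)\succeq0$ fails. By [7, 8], $f-1$ is not a sum of squares of polynomials of degree at most $(n-1)/2$ on the cube. The first exact level of the standard hierarchy therefore uses more than $2^{n-1}$ monomials. Condition (2) holds with $O(n^22^{n/2})$ monomials, and the same monomials work for every squared affine objective.

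## 4 Positive Semidefinite Factorizations

In this section, $x$ ranges over $\{0,1\}^n$. We prove the following bound.

**Theorem 4.1.** *Suppose that matrices $U_{\ell,t},V_x\in S^D_+$ satisfy*

$$U_{\ell,t}\cdot V_x=(\ell^Tx-t)(\ell^Tx-t-1)\tag{3}$$

*for all $\ell\in\mathbb Z^n$, $t\in\mathbb Z$ and $x\in\{0,1\}^n$. Then $\log D\ge n/2-O(n^{2/3})$.*

The idea is as follows. If $D$ is small, the sums of the $V_x$ over the level sets of a random linear form vary smoothly with the level. The two adjacent zeros in (3) then force factors with different zeros to be almost orthogonal. An entropy calculation turns this orthogonality into a bound on $D$.

**Lemma 4.1.** *Let $V_x\in S^D_+$ satisfy $2^{-n}\sum_xV_x=I$. Let $P$ be a set of points with $\operatorname{tr}V_x\le2D$ for all $x\in P$. For $\ell\in\mathbb Z^n$ and $s\in\mathbb Z$, put*

$$G_P(s)=2^{-n}\sum_{x\in P,\ \ell^Tx=s}V_x.$$

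*There are numbers $\kappa(P,\ell)\ge0$ with the following properties.*

(a) *If distinct integers $s_1,s_2,s_3$ lie within distance $\Delta$ of an integer $s_0$, then there are real $\lambda_1,\lambda_2,\lambda_3$ with*

$$\Big\|G_P(s_0)-\sum_{j=1}^3\lambda_jG_P(s_j)\Big\|\le\Delta^3\kappa(P,\ell).$$

(b) *If $N\ge n$ and $\ell$ is uniform on $\{0,\dots,N-1\}^n$, then*

$$\mathbb E\,\kappa(P,\ell)=O(n^4N^{-4}+D2^{-n/2}).$$

*Proof.* Define

$$\widehat G(\theta)=2^{-n}\sum_{x\in P}e^{i\theta\ell^Tx}V_x,\qquad \kappa(P,\ell)=\frac1{2\pi}\int_{-\pi}^{\pi}|\theta|^3\|\widehat G(\theta)\|\,d\theta.$$

(a) Let the $\lambda_j$ be the weights of quadratic Lagrange interpolation at $s_0$ from the nodes $s_1,s_2,s_3$. The integral form of the interpolation remainder gives

$$\Big|e^{-i\theta s_0}-\sum_j\lambda_je^{-i\theta s_j}\Big|\le\frac{\Delta^3|\theta|^3}{6}.$$

The claim follows from $G_P(s)=\frac1{2\pi}\int_{-\pi}^\pi e^{-i\theta s}\widehat G(\theta)\,d\theta$.

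(b) For complex unit vectors $e,e'$, the Cauchy–Schwarz inequality gives

$$|e^*\widehat G(\theta)e'|\le2^{-n}\sum_x(e^*V_xe)^{1/2}(e'^*V_xe')^{1/2}\le1.$$

Thus the range $|\theta|\le\pi n/N$ contributes $O(n^4N^{-4})$ to $\kappa$.

For $\pi n/N<|\theta|\le\pi$, we have

$$|\mathbb Ee^{i\theta\ell_j}|\le\frac1{N|\sin(\theta/2)|}\le\frac1n.$$

Also $0\le V_x\cdot V_{x'}\le4D^2$ for $x,x'\in P$. Writing $d(x,x')$ for Hamming distance, we obtain

$$\mathbb E\|\widehat G(\theta)\|_F^2\le4D^2\,4^{-n}\sum_{x,x'\in\{0,1\}^n}n^{-d(x,x')}=4D^2\,2^{-n}(1+1/n)^n.$$

Hence $\mathbb E\|\widehat G(\theta)\|=O(D2^{-n/2})$ in this range. □

For the next lemma, fix a positive integer $b$, and put $q=4^b$ and $\Lambda=\{0,\dots,q-1\}^b$. Consider symmetric matrices with $D\times D$ blocks indexed by pairs $z,z'\in\Lambda$. For $y\in\{0,1\}^b$, let $\mathcal P_y$ be the pinching that retains exactly the blocks with $z^Ty=z'^Ty$.

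**Lemma 4.2.** *Let $k\ge1$ be an integer, and let $\sigma\succeq0$ be such a matrix of rank at most $D\le2^{kb}$. Suppose that $\operatorname{tr}\sigma_{zz}\le\lambda/|\Lambda|$ for every $z$. Then*

$$\sum_{y\in\{0,1\}^b}\|\mathcal P_y(\sigma^{1/2})\|_F^2\le2^{k+1}\lambda.$$

*Proof.* Put $R=\sigma^{1/2}$ and $\omega(z,z')=\|R_{zz'}\|_F^2$. The total weight is $\operatorname{tr}\sigma\le\lambda$, and the sum to be bounded is

$$\sum_{z,z'}\omega(z,z')\,\big|\{y:(z-z')^Ty=0\}\big|.$$

Let $\Pi$ be the orthogonal projector onto the range of $\sigma$. Since $R=R\Pi$, the block $R_{zz'}$ is the product of block row $z$ of $R$ and block column $z'$ of $\Pi$. Therefore

$$\omega(z,z')\le\operatorname{tr}\sigma_{zz}\,\operatorname{tr}\Pi_{z'z'}\le\frac{\lambda}{|\Lambda|}\operatorname{tr}\Pi_{z'z'}.\tag{4}$$

Call $(z,z')$ *bad* if $z-z'$ is orthogonal to $k+1$ linearly independent vectors of $\{0,1\}^b$. A system of $k+1$ independent linear equations holds on at most a fraction $q^{-(k+1)}$ of $\Lambda$. For fixed $z'$, the fraction of bad choices of $z$ is therefore at most

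$$2^{b(k+1)}q^{-(k+1)}=2^{-b(k+1)}.$$

By (4), the bad pairs have total weight at most $\lambda D2^{-b(k+1)}\le\lambda2^{-b}$. They contribute at most $\lambda$ to the sum.

For any other pair, the relevant vectors $y$ span a space of dimension at most $k$. Such a space projects injectively onto at most $k$ coordinates, so it contains at most $2^k$ zero-one vectors. These pairs contribute at most $2^k\lambda$. □

*Proof of Theorem 4.1.* We first assume that $n=kb$, where $1\le k\le b$ and $b$ exceeds an absolute constant. We show that

$$\log D\ge\frac n2-36b-\frac{k(k+7)}2.\tag{5}$$

Restrict all matrices to the range of $\sum_xV_x$, and apply mutually inverse congruences to the two families. This preserves (3) and does not increase $D$. We may therefore assume that $2^{-n}\sum_xV_x=I$. Put

$$q=4^b,\qquad W=nq,\qquad N=2^{9b}.$$

We may also assume that $D\le2^{n/2}N^{-4}$, since otherwise (5) holds. By Markov's inequality, the set $\Omega=\{x:\operatorname{tr}V_x\le2D\}$ has at least $2^{n-1}$ elements.

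*Step 1: A smooth direction and a level set.* Partition the coordinates into $k$ blocks $J$ of size $b$. For $v\in\{0,\dots,q-1\}^{J^c}$, $y\in\{0,1\}^J$ and an integer $0\le h<W$, define

$$P(J,v,y,h)=\{x\in\Omega:x_J=y,\ v^Tx_{J^c}=h\}.$$

These sets do not depend on $\ell$. By Lemma 4.1(b), we can fix $\ell\in\{0,\dots,N-1\}^n$ with

$$\sum_J\mathbb E_v\sum_{y,h}\kappa(P(J,v,y,h),\ell)=O(n^52^bWN^{-4}),\tag{6}$$

where $v$ is uniform.

Let $s_0$ be a most frequent value of $\ell^Tx$ on $\Omega$, and put $\Gamma=\{x\in\Omega:\ell^Tx=s_0\}$. Then

$$|\Gamma|\ge\frac{2^n}{2nN}.$$

Set $t=s_0-W-1$. For $u\in\{0,\dots,q-1\}^n$, abbreviate $U_u=U_{\ell+u,t}$. Since $0\le u^Tx<W$, equation (3) gives

$$W^2\le U_u\cdot V_x\le4W^2\quad(x\in\Gamma),\qquad \operatorname{tr}U_u=2^{-n}\sum_xU_u\cdot V_x\le9n^2N^2.\tag{7}$$

*Step 2: A family of large conditional entropy.* Let $T$ be the matrix obtained by stacking the matrices $q^{-n/2}U_u^{1/2}$ vertically. For $x\in\Gamma$, put

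$$\sigma_x=\zeta^{-1}2^{-n}\,TV_xT^T,$$

where $\zeta$ is chosen to make the total trace equal to 1. By (7),

$$\zeta\ge W^2|\Gamma|2^{-n}\ge\frac{W^2}{2nN},\qquad\operatorname{tr}\sigma_x\le\frac4{|\Gamma|}.\tag{8}$$

All the $\sigma_x$ have range inside the range of $T$, which has dimension at most $D$. Thus (E1) gives

$$H((\sigma_x))\ge n-\log(8nN)-\log D.\tag{9}$$

Fix a block $J$, and write $u=(z,v)$ with $z=u_J\in\Lambda$. Let $T_v$ be the stack of the matrices $q^{-b/2}U_{(z,v)}^{1/2}$ over $z\in\Lambda$. Define

$$\sigma_{v,y}=\zeta^{-1}\,T_v\Big(\sum_hG_{P(J,v,y,h)}(s_0)\Big)T_v^T.$$

Pinching $\sum_{x\in\Gamma,\,x_J=y}\sigma_x$ according to $v$ produces $\bigoplus_vq^{-(n-b)}\sigma_{v,y}$. Hence (E2), (E3) and (E4) give

$$H((\sigma_x))\le\sum_J\log\mathbb E_v\Big\|\sum_y\sigma_{v,y}^{1/2}\Big\|_F^2,\tag{10}$$

where the dependence of $\sigma_{v,y}$ on $J$ is suppressed.

*Step 3: The matrix $\sigma_{v,y}$ is almost fixed by $\mathcal P_y$.* Fix $J$, $v$ and $y$. For each value $j$ of $z^Ty$, let $T_{v,j}$ consist of the block rows of $T_v$ with $z^Ty=j$. There are at most $W$ such values.

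Let $P=P(J,v,y,h)$ be nonempty. If $x\in P$ and $z^Ty=j$, then $u^Tx=j+h<W$. By (3), we have $U_u\cdot V_x=0$ whenever $\ell^Tx$ belongs to

$$I_j=\{t-j-h,\ t-j-h+1\}.$$

For positive semidefinite matrices, $U_u\cdot V_x=0$ implies $U_u^{1/2}V_x=0$. Consequently,

$$T_{v,j}\,G_P(s)\,T_{v,j'}^T=0\qquad(s\in I_j\cup I_{j'}).$$

If $j\ne j'$, the set $I_j\cup I_{j'}$ contains at least three integers, all within distance $2W$ of $s_0$. Lemma 4.1(a) therefore gives

$$\|T_{v,j}G_P(s_0)T_{v,j'}^T\|_1\le8W^3\kappa(P,\ell)\,\|T_{v,j}\|_F\|T_{v,j'}\|_F.$$

By the Cauchy–Schwarz inequality and (7),

$$\Big(\sum_j\|T_{v,j}\|_F\Big)^2\le W\|T_v\|_F^2\le9n^2N^2W.$$

Summing over $h$ and over $j\ne j'$, and using (8), we obtain

$$\|\sigma_{v,y}-\mathcal P_y\sigma_{v,y}\|_1\le144\,n^3N^3W^2\sum_h\kappa(P(J,v,y,h),\ell).$$

Put $\eta_v=\sum_y\|\sigma_{v,y}-\mathcal P_y\sigma_{v,y}\|_1$. By (6),

$$\mathbb E_v\eta_v=O(n^82^bW^3/N)=O(n^{11}2^{-2b}).$$

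Since $n\le b^2$ and $b$ is large, it follows that

$$\mathbb E_v\eta_v\le2^{-b}.\tag{11}$$

*Step 4: The entropy of one block.* For fixed $J$ and $v$, put

$$p_y=\frac{|\{x\in\Gamma:x_J=y\}|}{|\Gamma|},\qquad R_y=\sigma_{v,y}^{1/2},\qquad R'_y=(\mathcal P_y\sigma_{v,y})^{1/2}.$$

By (7) and (8), each diagonal block of $\sigma_{v,y}$ has trace at most $4p_y/|\Lambda|$. In particular,

$$\|R_y\|_F=\|R_y'\|_F\le2\sqrt{p_y},\qquad\sum_y\sqrt{p_y}\le2^{b/2}.$$

Moreover, $\sigma_{v,y}$ has rank at most $D$, and $\mathcal P_yR'_y=R'_y$. The Cauchy–Schwarz inequality and Lemma 4.2, with $\lambda=4p_y$, give

$$
\begin{aligned}
\sum_{y,y'}R_y\cdot R'_{y'}
&\le\sum_y\Big(\sum_{y'}\|\mathcal P_{y'}R_y\|_F^2\Big)^{1/2}\Big(\sum_{y'}\|R'_{y'}\|_F^2\Big)^{1/2}\\
&\le2\sum_y\big(2^{k+1}\cdot4p_y\big)^{1/2}\le4\cdot2^{(b+k+1)/2}.
\end{aligned}
$$

By (1),

$$\sum_{y,y'}R_y\cdot(R_{y'}-R'_{y'})\le2\cdot2^{b/2}\,(2^b\eta_v)^{1/2}.$$

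Add these two inequalities, average over $v$, and use (11). This yields

$$\mathbb E_v\Big\|\sum_yR_y\Big\|_F^2\le6\cdot2^{(b+k+1)/2}.$$

Each term in (10) is therefore at most $(b+k+7)/2$. Comparing with (9), we find

$$\log D\ge\frac n2-\log(8nN)-\frac{k(k+7)}2,$$

which implies (5).

For arbitrary large $n$, take $b=\lceil n^{2/3}\rceil$ and $k=\lfloor n/b\rfloor$, and set all but $kb$ coordinates of $x$ to zero. Since $kb>n-b$ and $k\le n^{1/3}$, the theorem follows from (5). □

## 5 Classes with No Small Semidefinite Condition

We now show that the exponent in Theorem 3.1 cannot be lowered.

**Theorem 5.1.** *Fix $\bar x\in\{-1,1\}^n$. Let $D(n)$ be the least order of a sufficient semidefinite condition that is passed by every instance of $(QP_b)$ whose objective is a squared affine function minimized at $\bar x$. Then*

$$2^{n/2-O(n^{2/3})}\le D(n)\le d_n=O(n^22^{n/2}).$$

*In particular, every semidefinite condition equivalent to Li's characterization for all instances of $(QP_b)$ has order at least $2^{n/2-O(n^{2/3})}$.*

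*Proof.* The upper bound is Theorem 3.1 with $m=0$.

For the lower bound, put $\xi_j=(1-\bar x_jx_j)/2\in\{0,1\}$ and $\xi'=(\xi_1,\dots,\xi_{n-1})$. For $\ell\in\mathbb Z^{n-1}$ and $t\in\mathbb Z$, consider

$$f_{\ell,t}(x)=\big(\ell^T\xi'-t\xi_n-\tfrac12\big)^2.$$

Its minimum is $1/4$, attained at $\bar x$, so this instance passes. Choose a corresponding point $e_{\ell,t}\in E$ with $L(e_{\ell,t})\succeq0$.

For each $x$, the difference $f(x)-f(\bar x)$ is a linear function of $(A,a)$. By sufficiency, it is nonnegative at every point of $E$ where $L\succeq0$. Lemma 2.1 gives $V_x\in S_+^{D(n)+1}$ such that, for all $\ell$ and $t$,

$$(L(e_{\ell,t})\oplus1)\cdot V_x=f_{\ell,t}(x)-\tfrac14.$$

When $\xi_n=1$, the right side is $(\ell^T\xi'-t)(\ell^T\xi'-t-1)$. Now apply Theorem 4.1 in dimension $n-1$. □

The *semidefinite extension complexity* of a polytope is the least $D$ for which it is an affine image of a set $\{e:L(e)\succeq0\}$, with $L$ an affine map into $S^D$.

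**Corollary 5.1.** *The correlation polytope $\operatorname{conv}\{xx^T:x\in\{0,1\}^n\}$ and the cut polytope of the complete graph on $n+1$ vertices have semidefinite extension complexity at least $2^{n/2-O(n^{2/3})}$.*

*Proof.* Take a lift of order $D$ of the correlation polytope, and choose a preimage $e_x$ of each vertex $xx^T$. Since $x_j^2=x_j$, the right side of (3) is an affine function of $xx^T$. This function is nonnegative on the polytope. Lemma 2.1 yields a factorization (3) of order $D+1$ with $V_x=L(e_x)\oplus1$, and Theorem 4.1 applies. The two polytopes are affinely isomorphic; see, for example, [9]. □

## 6 Conclusion

For affine and squared affine objectives, Li's test over up to $2^n$ directions is equivalent to one matrix inequality of order $O(n^22^{n/2})$, whatever the quadratic equality constraints. For squared affine objectives, the exponent $1/2$ is optimal among sufficient semidefinite conditions.

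For all instances of $(QP_b)$, the smallest necessary and sufficient semidefinite condition has order $2^{\Theta(n)}$, between $2^{n/2-o(n)}$ and $2^n$. We have not determined the exponent for this full class. By Theorem 3.1, raising the lower exponent would require objectives other than squares of affine functions.

## References

1. Beck, A., Teboulle, M.: Global optimality conditions for quadratic optimization problems with binary constraints. *SIAM J. Optim.* **11**, 179–188 (2000).
2. Pinar, M.C.: Sufficient global optimality conditions for bivalent quadratic optimization. *J. Optim. Theory Appl.* **122**, 433–440 (2004).
3. Li, G.: Global quadratic minimization over bivalent constraints: necessary and sufficient global optimality condition. *J. Optim. Theory Appl.* **152**, 710–726 (2012).
4. Lasserre, J.B.: Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* **11**, 796–817 (2001).
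5. Fawzi, H., Saunderson, J., Parrilo, P.A.: Sparse sums of squares on finite abelian groups and improved semidefinite lifts. *Math. Program.* **160**, 149–191 (2016).
6. Sakaue, S., Takeda, A., Kim, S., Ito, N.: Exact semidefinite programming relaxations with truncated moment matrix for binary polynomial optimization problems. *SIAM J. Optim.* **27**, 565–582 (2017).
7. Grigoriev, D.: Complexity of Positivstellensatz proofs for the knapsack. *Comput. Complexity* **10**, 139–154 (2001).
8. Laurent, M.: Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope. *Math. Oper. Res.* **28**, 871–883 (2003).
9. Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R., de Wolf, R.: Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* **62**, Article 17 (2015).
10. Kaibel, V., Weltge, S.: A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete Comput. Geom.* **53**, 397–401 (2015).
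11. Lee, J.R., Raghavendra, P., Steurer, D.: Lower bounds on the size of semidefinite programming relaxations. *Proc. STOC*, 567–576 (2015).
12. Kothari, P.K., Lin, A.D.: Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300 (2026).
13. Horowitz, E., Sahni, S.: Computing partitions with applications to the knapsack problem. *J. ACM* **21**, 277–292 (1974).
14. Lee, T., Wei, Z., de Wolf, R.: Some upper and lower bounds on PSD-rank. *Math. Program.* **162**, 495–521 (2017).
15. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. *Math. Oper. Res.* **38**, 248–264 (2013).
16. Laurent, M., Poljak, S.: Gap inequalities for the cut polytope. *European J. Combin.* **17**, 233–254 (1996).
17. Impagliazzo, R., Levin, L.A., Luby, M.: Pseudo-random generation from one-way functions. *Proc. STOC*, 12–24 (1989).
18. Bar-Yossef, Z., Jayram, T.S., Kumar, R., Sivakumar, D.: An information statistics approach to data stream and communication complexity. *J. Comput. System Sci.* **68**, 702–732 (2004).
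19. Powers, R.T., Størmer, E.: Free states of the canonical anticommutation relations. *Comm. Math. Phys.* **16**, 1–33 (1970).
20. Lieb, E.H., Ruskai, M.B.: Proof of the strong subadditivity of quantum-mechanical entropy. *J. Math. Phys.* **14**, 1938–1941 (1973).
21. Watrous, J.: *The Theory of Quantum Information.* Cambridge University Press (2018).
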